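\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ate}{\widehat{ATE}}
\newcommand{\Or}{\widehat{ATE}_{Oracle}}
\newcommand{\Db}{\widehat{ATE}_{Debias}}
\newcommand{\HT}{\widehat{ATE}_{HT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Exact Bias Correction for Linear Adjustment\\ under Sub-Gaussian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

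\begin{document}
\maketitle

\begin{abstract}
Chang, Middleton and Aronow \cite{CMA21} showed that the bias of regression adjustment in a completely randomized trial can be removed exactly, with no change to the limiting distribution. Later work allows $K=o(n)$ covariates for $n$ subjects, but relies on the structure of particular designs. We construct an exactly unbiased estimator for every design that has overlap and a sub-Gaussian assignment vector, including rerandomization and the Gram--Schmidt Walk. For arbitrary covariates and outcomes, its mean squared distance from the oracle regression estimator is at most a constant times $n^{-2}$ times the leverage-weighted sum of squared outcomes. Thus $K=o(n)$ suffices under all of these designs. For bounded outcomes the rate $K/n^2$ is minimax under each of them. If the design is only sub-exponential, the threshold for $K$ falls from $n$ to $\sqrt n$.
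\end{abstract}

\section{Introduction}

Experimenters use covariates both to assign treatment and to adjust the resulting estimate. Freedman \cite{Fre08} pointed out that least squares adjustment is biased under the randomization distribution and can reduce precision. Lin \cite{Lin13} showed that treatment-by-covariate interactions prevent the asymptotic loss of precision. Chang, Middleton and Aronow \cite{CMA21} then found an exactly unbiased estimator of the bias, of order $O_p(n^{-1})$. Their theorem has three restrictions:
\begin{enumerate}
\item the number of covariates $K$ is fixed;
\item the size of the correction is controlled only asymptotically and in probability;
\item the trial is completely randomized.
\end{enumerate}

Much is now known about the first two. Under complete randomization, approximate corrections allow $K$ to grow as a power of $n$ \cite{LD21,CMO23,Son25}. The published version \cite{CMA24} of the exact correction requires only that the largest leverage vanish. Lu, Yang and Wang \cite{LYW23} reach $K=o(n)$ with no leverage condition, also treat $K$ proportional to $n$, and show that their estimator is asymptotically equivalent to that of \cite{CMA21}; see also \cite{ZWLZ24}. Abadie et al.\ \cite{AGJJ25} give exact variances for unbiased leave-one-out estimators under independent and complete randomization.

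Less is known about the third restriction. Unbiased adjustment by sample splitting \cite{AM13,WG18,LSLD25} needs folds whose assignments are independent or conditionally independent. This is a special property of a design \cite{ADHT26}. The general-design theories of Middleton \cite{Mid18} and Chang \cite{Cha23} keep $K$ fixed, and Sinai et al.\ \cite{SLLZ26} treat strongly Rayleigh designs with working models of restricted complexity. The fitted estimators in these three papers are not exactly unbiased. Nor can the existing correction simply be carried over. Under a mixture of two stratified designs, the estimator of \cite{CMA21} can have error of order $K/n$, which exceeds $n^{-1/2}$ once $K\gg\sqrt n$ (Proposition \ref{prop:mix}).

Our main result, Theorem \ref{thm:main}, removes the three restrictions together. Suppose the assignment probabilities are bounded away from zero and one and the assignment vector is sub-Gaussian. We construct an estimator, linear in the observed outcomes, such that for all potential outcomes $a_i,b_i$ and all covariates,
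\[
\E[\Db]=ATE,\qquad
\E\big(\Db-\Or\big)^2\le \frac{\text{const}}{n^2}\sum_{i=1}^n h_i\,(a_i^2+b_i^2).
\]
Here $h_i$ is the leverage of subject $i$, and the oracle uses the population regression coefficients. No independence, exchangeability or positivity of joint assignment probabilities is assumed. For complete randomization the range $K=o(n)$ is already known, as described above. What is new is that this range, exact unbiasedness and the optimal finite-sample rate all follow from overlap and a tail bound on linear statistics.

The estimator imputes the missing potential outcomes under a least favorable covariance matrix, regresses on the completed data, and subtracts an unbiased estimate of the remaining bias. The last step follows the principle of \cite{HR54,CMA21}. The link between imputation error and sections of an ellipsoid is classical in optimal recovery \cite{GW59}, and such sections have been studied for independent measurements in \cite{HKNPU19,KU20}. Our main technical contribution, Lemma \ref{lem:section}, bounds the coordinate sections selected by a dependent sample, with no logarithmic loss. Its proof uses Talagrand's comparison theorem \cite{Tal87} and an optimality argument of the kind introduced by Kiefer and Wolfowitz \cite{KW60}.

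The generality has a cost. The estimator is in closed form only once a matrix has been computed from the design and the covariates, and our constants are large. We do not study variance estimation.

Section 2 gives the setting. Section 3 defines the imputation estimator and characterizes its bias, and Section 4 corrects that bias. Section 5 gives worst-case examples and lower bounds. The proofs are in the appendix.

\section{Setting, Assumptions and Notation}

There are $n$ subjects with fixed potential outcomes $a_i$ (arm $A$) and $b_i$ (arm $B$) and fixed covariates $\z_i\in\R^K$. We observe $a_i$ if $T_i=1$ and $b_i$ if $T_i=0$. The assignment $T\in\{0,1\}^n$ has a known distribution, the \emph{design}, which may depend on the covariates. The target is $ATE=\bar a-\bar b$.

Without loss of generality, the $n\times K$ covariate matrix $Z$ has centered and linearly independent columns. Put
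\[
J=\one\one'/n,\qquad H_c=Z(Z'Z)^{-1}Z',\qquad H=J+H_c,\qquad h_i=H_{ii}.
\]
Thus $1/n\le h_i\le1$ and $\sum_ih_i=K+1$.

As in \cite{Mid18}, we stack the two arms. Let $N=2n$ and define vectors in $\R^N$ by
\[
y=\begin{pmatrix}a\\-b\end{pmatrix},\qquad
R=\begin{pmatrix}T\\ \one-T\end{pmatrix},\qquad
\pi=\E R,\qquad t_j=\frac{R_j}{\pi_j}-1 .
\]
Then $ATE=\one'y/n$, and the observed coordinates of $y$ form the set $S=\{j:R_j=1\}$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $e_j$ for the $j$th coordinate vector. The letter $C$ denotes a universal constant whose value may change between occurrences.

\begin{assumption}[Overlap]\label{as:1}
$\pi_j\ge\eta>0$ for all $j$.
\end{assumption}

\begin{assumption}[Sub-Gaussian assignment]\label{as:2}
For some $\sigma\ge1$, $\E\exp(\theta't)\le\exp(\sigma^2|\theta|^2/2)$ for all $\theta\in\R^N$.
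\end{assumption}

Assumption \ref{as:2} implies that $\Omega=\E[tt']$ satisfies $\Omega\preceq\sigma^2I$. In asymptotic statements, $\sigma$ and $\eta$ do not depend on $n$.

Say that a design has \emph{variance proxy} $\sigma_0^2$ if $\E\exp\{\theta'(T-\E T)\}\le\exp(\sigma_0^2|\theta|^2/2)$ for all $\theta\in\R^n$. Under Assumption \ref{as:1}, such a design satisfies Assumption \ref{as:2} with $\sigma^2=2\sigma_0^2/\eta^2$. The following standard facts show how wide this class is.

\begin{lemma}\label{lem:designs}
\begin{enumerate}
\item[(a)] Negatively associated designs have variance proxy $1/2$. They include independent, complete, stratified and matched-pair randomization.
\item[(b)] The Gram--Schmidt Walk design \cite{HSSZ24} with assignment probabilities $1/2$ and robustness parameter $\phi\in(0,1]$ has variance proxy $1/(4\phi)$.
\item[(c)] Applying a design with proxy $\sigma_0^2$ to clusters of at most $m$ subjects gives proxy $m\sigma_0^2$.
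\item[(d)] A mixture of designs with proxy $\sigma_0^2$ and common assignment probabilities has proxy $\sigma_0^2$.
\item[(e)] Rerandomizing \cite{MR12} a design with proxy $\sigma_0^2$, by any criterion with acceptance probability $\alpha$, gives proxy $C\sigma_0^2\{1+\log(1/\alpha)\}$.
\end{enumerate}
\end{lemma}

In (e), overlap must hold for the rerandomized design. It holds with $\eta=1/2$ if the original design and the criterion are symmetric in the two arms.

We next define the benchmark. The Horvitz--Thompson estimator is $\HT=(\one+t)'y/n$. For a nonrandom $N\times N$ matrix $M$ that does not depend on the outcomes, the \emph{oracle} adjusts by the fitted values $My$:
\begin{equation}\label{eq:oracle}
\Or=\HT-\frac{t'My}{n}=ATE+\frac{t'(y-My)}{n}.
\end{equation}
It is unbiased, but it uses unobserved outcomes. The interacted and noninteracted regressions correspond to
\[
M_I=\begin{pmatrix}H&0\\0&H\end{pmatrix},\qquad
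M_{NI}=\begin{pmatrix}J+p_AH_c&-p_BH_c\\-p_AH_c&J+p_BH_c\end{pmatrix},
\]
where $p_A=1-p_B$ is the average probability of assignment to arm $A$. Under complete randomization, these two oracles are the two OLS estimators with population slopes in place of estimated slopes.

Finally, fix positive numbers $\omega_j\ge|Me_j|$ and let $W=\diag(\omega)$. For the two coordinates $j$ that belong to subject $i$, we take $\omega_j^2=h_i$ when $M=M_I$ and $\omega_j^2=2h_i$ when $M=M_{NI}$.

\section{Bias Characterization}

Let $v=M't$. This vector is observed, and the only unobserved part of \eqref{eq:oracle} is $v'y$. Let $G=G(T)$ be a matrix whose columns outside $S$ are zero, so that $Gy$ is an imputation of $y$ from the data. Define
\begin{equation}\label{eq:G}
\ate_G=\HT-\frac{v'Gy}{n},\qquad r=(I-G)'v .
\qquad\text{Then}\qquad \ate_G-\Or=\frac{r'y}{n}.
\end{equation}
The vector $r$ does not depend on the outcomes. We want to choose $G$ so that $r'y$ is small for every $y$ at once.

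The familiar choice is inverse probability weighting, $G=I+\diag(t)$. It makes $r'y$ a quadratic form in $t$. Quadratic forms concentrate under complete randomization, but they need not do so under Assumption \ref{as:2}. We use best linear prediction instead. Let
\[
\cC=\{\Gamma\in\R^{N\times N}\text{ symmetric}:\ \tr\Gamma=1,\ \Gamma\succeq I/(2N)\}.
\]
For $\Gamma\in\cC$, put $\Sigma=W^{-1}\Gamma W^{-1}$ and
\[
G_\Gamma\, y=\Sigma_{\cdot S}\,\Sigma_{SS}^{-1}\,y_S,\qquad
r_\Gamma=(I-G_\Gamma)'v,\qquad
\Phi(\Gamma)=\E[r_\Gamma'\Sigma\, r_\Gamma].
\]
Thus $G_\Gamma y$ would be the conditional mean of $y$ given $y_S$ if $y$ were a centered Gaussian vector with covariance $\Sigma$. No such model is assumed. The function $\Phi$ is smooth and concave on the compact convex set $\cC$ (Lemma \ref{lem:krig}). Let $\Gamma_*$ be a maximizer, and write $G_*=G_{\Gamma_*}$ and $r_*=r_{\Gamma_*}$. The matrix $\Gamma_*$ can be found before the trial begins.

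\begin{theorem}\label{thm:imp}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $y\in\R^N$,
\[
\E(r_*'y)^2\le\frac{C\sigma^4}{\eta}\sum_{j=1}^N\omega_j^2y_j^2 .
\]
\end{theorem}

Taking expectations in \eqref{eq:G} and applying Jensen's inequality gives the bias.

\begin{corollary}
The bias of $\ate_{G_*}$ is $c'y/n$, where the vector $c=\E r_*$ does not depend on the outcomes. Its square is at most $C\sigma^4\eta^{-1}n^{-2}\sum_j\omega_j^2y_j^2$.
\end{corollary}

\section{Bias Corrections}

The bias is a known linear function of the potential outcomes, so it can be estimated by inverse probability weighting. Define
\begin{equation}\label{eq:debias}
\widehat{Bias}=\frac1n\sum_{j\in S}\frac{c_jy_j}{\pi_j},\qquad
\Db=\ate_{G_*}-\widehat{Bias}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $n$, every $M$ and all potential outcomes, $\E[\Db]=ATE$ and
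\[
\E\big(\Db-\Or\big)^2\le\frac{C\sigma^6}{\eta\,n^2}\sum_{j=1}^N\omega_j^2y_j^2 .
\]
In particular, for the interacted and the noninteracted regression,
\begin{equation}\label{eq:lev}
\E\big(\Db-\Or\big)^2\le\frac{C\sigma^6}{\eta\,n^2}\sum_{i=1}^nh_i(a_i^2+b_i^2).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:asy}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $M$ be $M_I$ or $M_{NI}$.
\begin{enumerate}
\item[(a)] Suppose that $K=o(n)$ and that the squared outcomes are uniformly integrable:
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i:\,a_i^2+b_i^2>L}(a_i^2+b_i^2)=0 .
\]
Then $\sqrt n(\Db-\Or)\to0$ in $L^2$. Hence $\sqrt n(\Db-ATE)$ has the same limiting distribution and limiting variance as $\sqrt n(\Or-ATE)$, whenever these exist.
\item[(b)] Suppose that $K$ is fixed, that outcomes and covariates have bounded fourth moments, and that $Z'Z/n$ has an invertible limit. Then $\Db-\Or=O(n^{-1})$ in $L^2$.
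\end{enumerate}
\end{corollary}

\begin{remark}
In the setting of \cite{CMA21}, each OLS estimator is within $O_p(n^{-1})$ of its oracle, by Theorems 3.1 and 3.2 there. By part (b), the OLS estimator minus $\Db$ is then an exactly unbiased estimator of the OLS bias, of order $O_p(n^{-1})$. So the guarantees of Theorems 4.1 and 4.2 of \cite{CMA21} are a special case, obtained with a different formula.
\end{remark}

Under a general design, the least squares coefficients need not minimize the variance \cite{Mid18,Cha23}. Since $M$ is arbitrary in Theorem \ref{thm:main}, we can target the best coefficients instead.

\begin{corollary}\label{cor:opt}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $K=o(n)$, and let the outcomes be uniformly bounded. Take
\[
M=(M_I\Omega M_I+\lambda I)^{-1}M_I\Omega,\qquad\lambda=\sqrt{(K+1)/n},\qquad\omega_j^2=|Me_j|^2+1/N .
\]
For every nonrandom sequence $\mu$ in the range of $M_I$ with $|\mu|^2=O(n)$,
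\[
n\Var(\Db)\le n\Var(\HT-t'\mu/n)+o(1).
\]
With $\mu=0$, this says that adjustment does no asymptotic harm relative to $\HT$.
\end{corollary}

The definitions of $\Gamma_*$ and $c$ involve sums over all assignments. Both can be replaced by polynomially many simulated assignments without losing exact unbiasedness. Let $T^{(0)},\dots,T^{(L)}$, with $L=N^2$, be independent draws from the design, independent of $T$. Set $\Gamma_1=I/N$ and
\[
g_l=W^{-1}r_{\Gamma_l}(T^{(l)}),\qquad\Gamma_{l+1}=\Pi_{\cC}\big(\Gamma_l+g_lg_l'/L\big),\qquad l=1,\dots,L,
\]
where $\Pi_\cC$ is projection in Frobenius norm. This is the projected gradient method of \cite{Zin03}. Each step needs one linear solve and one eigendecomposition. Let $\bar G=L^{-1}\sum_{l=1}^LG_{\Gamma_l}$ and $\bar r=L^{-1}\sum_{l=1}^Lr_{\Gamma_l}$, viewed as functions of the assignment.

\begin{theorem}\label{thm:mc}
In \eqref{eq:debias}, replace $G_*$ by $\bar G(T)$ and $c$ by $\bar r(T^{(0)})$. Then Theorem \ref{thm:main} remains true, with expectations taken over $T$ and the simulated draws, and with $C\sigma^6/\eta$ replaced by $C\sigma^{10}/\eta^2$.
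\end{theorem}

\begin{remark}
For $M_I$ and $M_{NI}$, this version needs only the covariates, the assignment probabilities and a way to sample from the design. It does not use the value of $\sigma$.
\end{remark}

\begin{remark}
The proofs of Theorems \ref{thm:imp}, \ref{thm:main} and \ref{thm:mc} use only that $R$ is a binary vector satisfying the two assumptions. They therefore apply to trials with several arms and to surveys. The bounds involve uncentered outcomes, and we do not claim that the estimator is invariant to shifting them.
\end{remark}

\section{Worst-Case Examples}

We now show that a new estimator was needed, that its rate cannot be improved, and that the tail condition matters. Throughout this section, $M=M_I$.

\subsection{A Mixture of Two Stratified Designs}

Split the population into two halves, each made of $g$ strata of a common even size. The covariates are the stratum indicators, so $K=2g-1$. A fair coin selects one half, which is completely randomized with equal arms. The other half is randomized with equal arms within each stratum. By Lemma \ref{lem:designs}(a) and (d), our assumptions hold with $\eta=1/2$ and $\sigma=2$. Let $b=0$, and let $a_i$ be $1$ on the first half and $-1$ on the second. The outcomes are linear in the covariates, so the oracle has no error.

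\begin{proposition}\label{prop:mix}
In this example, with $g\ge2$, the interacted debiased estimator of \cite[Corollary 4.2]{CMA21} has root mean squared error at least $(K-1)/(2n)$. That of $\Db$ is at most $C\sqrt K/n$.
\end{proposition}

\subsection{Optimality of the Rate}

The lower bounds below hold for all estimators, including those that are biased, nonlinear or randomized.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every design and every $1\le K<n$, there are $K$ covariates with the following property. For every estimator $\ate$, there are outcomes in $[-1,1]$ at which $\Or=ATE$ and $\E(\ate-ATE)^2\ge K/n^2$.
\item[(b)] Consider complete randomization with at least $\max(2,\eta n)$ subjects in each arm. For all covariates, all $a,b$ and every estimator $\ate$, one can change the signs of some entries of $a$ and $b$ so that
\[
\E\big(\ate-\Or\big)^2\ge\frac{\eta^2}{2n^2}\sum_{i=1}^n\Big(h_i-\frac1n\Big)(a_i^2+b_i^2).
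\]
\end{enumerate}
\end{theorem}

By (a) and \eqref{eq:lev}, the minimax mean squared distance from the oracle, over $K$ covariates and bounded outcomes, is of order $K/n^2$ under every design in our class. Part (b) shows that the leverage weights in \eqref{eq:lev} are also the right ones, apart from the contribution $1/n$ of the intercept.

\subsection{Heavier Tails}

Up to constants, Assumption \ref{as:2} says that $\|\theta't\|_{L^p}\le\sigma\sqrt p\,|\theta|$ for all $p\ge2$. If $\sqrt p$ is replaced by $p$, the threshold for $K$ becomes $\sqrt n$.

\begin{theorem}\label{thm:tails}
\begin{enumerate}
\item[(a)] Let $n=m^2$ with $m\ge2$. There is a design with pairwise independent assignments, assignment probabilities $1/2$, and $\|\theta't\|_{L^p}\le\sqrt2\,p\,|\theta|$ for all $\theta$ and all $p\ge2$, together with $K=2\sqrt n-2$ covariates, for which the following holds. For every estimator $\ate$, there are outcomes in $[-2,2]$ at which $\Or=ATE$ and $\E(\ate-ATE)^2\ge1/(10n)$.
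\item[(b)] Suppose only that all $\pi_j>0$ and that $\|\theta't\|_{L^4}\le\sigma|\theta|$ for all $\theta$, where $\sigma\ge1$. Then there is an exactly unbiased estimator whose mean squared distance from $\Or$ is at most $C\sigma^6(K+1)n^{-2}\sum_ih_i(a_i^2+b_i^2)$. For bounded outcomes, this is $o(1/n)$ when $K=o(\sqrt n)$.
\end{enumerate}
\end{theorem}

\appendix
\section{Proofs}

\subsection{Notation and a Cited Result}

For a positive definite $\Gamma$, let $\cE_\Gamma=\{u\in\R^N:u'\Gamma^{-1}u\le1\}$. For a probability vector $d$ with positive entries and $q\ge1$, let
\[
\|u\|_{q,d}=\Big(\sum_jd_j\,|u_j/d_j|^q\Big)^{1/q}.
\]
The Gaussian width of $U\subset\R^N$ is $w(U)=\E\sup_{u\in U}\gamma'u$, where $\gamma\sim N(0,I_N)$.

We use Talagrand's comparison theorem in the following form. Let $U\subset\R^N$ be compact with $0\in U$. Let $(X_u)_{u\in U}$ be a process with continuous paths and $X_0=0$, such that $\E\exp\{s(X_u-X_{\tilde u})\}\le\exp(s^2\sigma^2|u-\tilde u|^2/2)$ for all $s\in\R$ and $u,\tilde u\in U$. Then
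\begin{equation}\label{eq:tal}
\Big\|\sup_{u\in U}|X_u|\Big\|_{L^{12}}\le C\sigma\,w(U).
\end{equation}
Indeed, by \cite[Theorems 8.5.5 and 8.6.1]{Ver18}, the supremum exceeds $C\sigma\{w(U)+x\operatorname{diam}U\}$ with probability at most $2e^{-x^2}$, and $\operatorname{diam}U\le Cw(U)$.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:krig}
Fix an assignment and $\Gamma\in\cC$. Put $\tilde v=W^{-1}v$ and $\tilde r_\Gamma=W^{-1}r_\Gamma$. Then
\[
r_\Gamma'\Sigma\,r_\Gamma=\tilde r_\Gamma'\Gamma\tilde r_\Gamma
=\max\{(\tilde v'u)^2:u\in\cE_\Gamma,\ u_S=0\}
=\min\{x'\Gamma x:x_j=\tilde v_j\text{ for }j\notin S\}.
\]
The function $\Phi$ is smooth and concave, with gradient $\E[\tilde r_\Gamma\tilde r_\Gamma']$.
\end{lemma}

\begin{proof}
The first equality is the definition of $\Sigma$. Let $P=I-WG_\Gamma W^{-1}$, so that $Pu=u-\Gamma_{\cdot S}\Gamma_{SS}^{-1}u_S$ and $\tilde r_\Gamma=P'\tilde v$. The vector $Pu$ vanishes on $S$, and $\Gamma^{-1}(u-Pu)$ vanishes off $S$. So $P$ is the orthogonal projection onto $\{u_S=0\}$ in the inner product given by $\Gamma^{-1}$, and $P\cE_\Gamma=\cE_\Gamma\cap\{u_S=0\}$. Since $x'\Gamma x=\max_{u\in\cE_\Gamma}(x'u)^2$ for every $x$, the second equality follows.

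If $x$ agrees with $\tilde v$ off $S$, then $x'u=\tilde v'u$ whenever $u_S=0$, so $x'\Gamma x$ is at least the maximum. The vector $\tilde r_\Gamma$ is one such $x$. This gives the third equality.

A minimum of linear functions of $\Gamma$ is concave. The minimizer $\tilde r_\Gamma$ is a smooth function of $\Gamma$, and its affine constraint does not involve $\Gamma$. So the derivative of the minimum in a direction $\Delta$ is $\tilde r_\Gamma'\Delta\tilde r_\Gamma$. Now average over the finitely many assignments.
\end{proof}

The next lemma splits each point of an ellipsoid in two. One part is its image under a matrix with short columns. The other part is bounded in a weighted Euclidean norm.

\begin{lemma}\label{lem:split}
Let $\Gamma$ be positive definite with $\tr\Gamma=1$, and let $\Lambda>0$. There are a probability vector $d$ and a matrix $Q$ such that
\begin{enumerate}
\item[(i)] $|Qe_j|^2\le1/\Lambda$ for every $j$;
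\item[(ii)] for every $u\in\cE_\Gamma$, the vector $\ell=u-Qu$ vanishes wherever $d$ does, and $\sum_{j:d_j>0}\ell_j^2/d_j\le\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=\diag(d)$, and let $d$ minimize the smooth function $f(d)=\tr\{\Gamma(\Gamma+\Lambda D)^{-1}\Gamma\}$ over probability vectors. Put $Q=\Gamma(\Gamma+\Lambda D)^{-1}$. Then $\partial f/\partial d_j=-\Lambda|Qe_j|^2$. The derivative of $f$ in the direction $e_j-d$ is nonnegative, so
\[
\Lambda|Qe_j|^2\le\Lambda\sum_id_i|Qe_i|^2=\tr(Q\,\Lambda D\,Q')
\le\tr\{Q(\Gamma+\Lambda D)Q'\}=f(d)\le\tr\Gamma=1 .
\]
This is (i). For (ii), let $x=(\Gamma+\Lambda D)^{-1}u$. Then $\ell=\Lambda Dx$, and
\[
\sum_{j:d_j>0}\ell_j^2/d_j=\Lambda\,x'(\Lambda D)x\le\Lambda\,u'(\Gamma+\Lambda D)^{-1}u\le\Lambda\,u'\Gamma^{-1}u\le\Lambda.\qedhere
\]
\end{proof}

The following lemma is the main step. It says that the points of an ellipsoid that vanish on the sample must be spread out, relative to weights that do not depend on the sample.

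\begin{lemma}\label{lem:section}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\Gamma$ be a nonrandom positive definite matrix with $\tr\Gamma=1$. There is a nonrandom probability vector $d$ with positive entries such that
\[
\rho=\max\{\|u\|_{8/7,d}:u\in\cE_\Gamma,\ u_S=0\}
\qquad\text{satisfies}\qquad\E\rho^8\le C(\sigma^2/\eta)^4 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} For $k\ge1$, apply Lemma \ref{lem:split} with $\Lambda=16^k\sigma^2$ to get $d^{(k)}$ and $Q_k$. Put $d=\one/(2N)+\sum_{k\ge1}2^{-k-1}d^{(k)}$. Since $d\ge2^{-k-1}d^{(k)}$ entrywise,
\begin{equation}\label{eq:Qk}
\max_j|Q_ke_j|\le4^{-k}/\sigma,\qquad
\|u-Q_ku\|_{2,d}^2\le2\cdot32^k\sigma^2\quad\text{for all }u\in\cE_\Gamma .
\end{equation}

\emph{Step 2: truncations.} For $x>0$, define $F_x:\R^N\to\R^N$ by $F_x(u)_j=(|u_j|-xd_j)_+$, and let $\tau_x(u)=\one'F_x(u)$. The map $F_x$ is $1$-Lipschitz, and $F_x(0)=0$. The triangle inequality and the bound $(|s|-s_0)_+\le s^2/(4s_0)$ for $s_0>0$ give
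\begin{equation}\label{eq:tau}
\tau_x(p+\ell)\le\tau_{x/2}(p)+\tau_{x/2}(\ell),\qquad
\tau_{x/2}(\ell)\le\frac{\|\ell\|_{2,d}^2}{2x}.
\end{equation}
Let $x_i=128^{\,i-1}$ for $i\ge0$. For all $s\ge0$,
\[
s^{8/7}\le2^{-8}+\frac87\sum_{i\ge0}2^i(s-x_i)_+ ,
\]
because $x_0^{8/7}=2^{-8}$ and the derivative of $s^{8/7}$ is at most $\frac87\,2^i$ on $[x_i,x_{i+1}]$. Take $s=|u_j|/d_j$, multiply by $d_j$ and sum over $j$. This shows that
\begin{equation}\label{eq:layer}
\|u\|_{8/7,d}=1\quad\Longrightarrow\quad\sum_{i\ge0}2^i\tau_{x_i}(u)\ge\frac34 .
\end{equation}

\emph{Step 3: sampling errors.} Let $U_k=\{Q_ku:\|u\|_{8/7,d}\le1\}$. By H\"older's inequality, Jensen's inequality and \eqref{eq:Qk},
\[
w(U_k)\le\E\Big(\sum_jd_j(\gamma'Q_ke_j)^8\Big)^{1/8}\le C\,4^{-k}/\sigma .
\]
By Assumption \ref{as:2} and the Lipschitz property, the process $p\mapsto t'F_{x_i/2}(p)$ on $U_k$ satisfies the conditions of \eqref{eq:tal}. Hence
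\[
Y_{k,i}=\sup_{p\in U_k}|t'F_{x_i/2}(p)|\qquad\text{satisfies}\qquad\|Y_{k,i}\|_{L^{12}}\le C\,4^{-k}.
\]
For $m\ge1$, let $V_m=\sum_{i\ge0}2^iY_{m+i,i}$. Minkowski's inequality gives $\|V_m\|_{L^{12}}\le C4^{-m}$, so
\begin{equation}\label{eq:Vm}
\Pr(V_m>1/4)\le C\,2^{-24m}.
\end{equation}

\emph{Step 4: vanishing on the sample.} Fix an assignment with $\rho>0$. Choose $u$ with $u_S=0$, $\|u\|_{8/7,d}=1$ and $\rho u\in\cE_\Gamma$. For $k\ge1$, write $p=Q_ku\in U_k$ and $\ell=u-p$. By \eqref{eq:Qk}, $\|\ell\|_{2,d}^2\le2\cdot32^k\sigma^2/\rho^2$. Since $u_S=0$, we have $|p_j|=|\ell_j|$ for $j\in S$. Using $1=R_j/\pi_j-t_j$, we get
\[
\tau_{x_i/2}(p)=\sum_{j\in S}\frac{F_{x_i/2}(p)_j}{\pi_j}-t'F_{x_i/2}(p)
\le\frac{\tau_{x_i/2}(\ell)}{\eta}+Y_{k,i}.
\]
Together with \eqref{eq:tau} and $\eta\le1$, this gives
\[
\tau_{x_i}(u)\le\frac{\|\ell\|_{2,d}^2}{\eta\,x_i}+Y_{k,i}
\le\frac{256\cdot32^k\,\sigma^2}{128^{\,i}\,\eta\rho^2}+Y_{k,i}.
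\]
Set $k=m+i$, multiply by $2^i$ and sum over $i\ge0$. By \eqref{eq:layer},
\[
\frac34\le\frac{512\cdot32^m\sigma^2}{\eta\rho^2}+V_m .
\]
Let $X=\eta\rho^2/(1024\,\sigma^2)$. We have shown that $V_m\le1/4$ implies $X\le32^m$. By \eqref{eq:Vm},
\[
\E X^4\le32^4+\sum_{m\ge1}32^{4(m+1)}\Pr(X>32^m)\le32^4+C\sum_{m\ge1}2^{-4m}\le C.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:kappa}
Under Assumptions \ref{as:1} and \ref{as:2}, there is a universal $C_1\ge1$ such that, with $\kappa=C_1\sigma^4/\eta$,
\[
\E(\tilde r_\Gamma'\Gamma\tilde r_\Gamma)^2\le\kappa^2\qquad\text{for every }\Gamma\in\cC .
\]
In particular, $\Phi\le\kappa$ on $\cC$.
\end{lemma}

\begin{proof}
Take $d$ and $\rho$ from Lemma \ref{lem:section}. By Lemma \ref{lem:krig} and H\"older's inequality,
\[
\tilde r_\Gamma'\Gamma\tilde r_\Gamma\le\rho^2\Big(\sum_jd_j\tilde v_j^8\Big)^{1/4}.
\]
Since $\tilde v_j=t'Me_j/\omega_j$ and $|Me_j|\le\omega_j$, Assumption \ref{as:2} gives $\E\tilde v_j^8\le C\sigma^8$. The weights $d$ are nonrandom, so the Cauchy--Schwarz inequality yields
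\[
\E(\tilde r_\Gamma'\Gamma\tilde r_\Gamma)^2\le(\E\rho^8)^{1/2}\Big(\sum_jd_j\E\tilde v_j^8\Big)^{1/2}\le C\sigma^8/\eta^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:debias}
Suppose that $\Omega\preceq\sigma^2I$. Let $G$ and $r$ be as in \eqref{eq:G}, with $\E(r'y)^2\le\beta|Wy|^2$ for all $y$, and let $c=\E r$. Then $\ate_G-n^{-1}\sum_{j\in S}c_jy_j/\pi_j$ is unbiased for $ATE$. Its mean squared distance from $\Or$ is at most $(1+\sigma)^2\beta|Wy|^2/n^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $n$ times the difference from $\Or$ equals $(r-c)'y-t'(c\circ y)$. Both terms have mean zero, and the oracle is unbiased. The first term has second moment at most $\beta|Wy|^2$. The hypothesis at $y=e_j$ gives $c_j^2\le\E r_j^2\le\beta\omega_j^2$. So the second term has second moment at most $\sigma^2|c\circ y|^2\le\sigma^2\beta|Wy|^2$. Apply the triangle inequality in $L^2$.
\end{proof}

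\subsection{Lemma \ref{lem:designs}}

\begin{proof}
(a) The listed designs are negatively associated, and for such designs the expectation of a product of nonnegative functions of distinct coordinates, all monotone in the same direction, is at most the product of the expectations \cite{JP83}. Write $\theta=\theta_+-\theta_-$ and $\tilde T=T-\E T$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
\[
\E e^{\theta'\tilde T}\le\big(\E e^{2\theta_+'\tilde T}\;\E e^{-2\theta_-'\tilde T}\big)^{1/2}\le e^{|\theta|^2/4}.
\]

(b) The sub-Gaussian theorem of \cite{HSSZ24} states that $\E\exp\{x'B(2T-\one)\}\le\exp(|x|^2/2)$ for all $x$. Here $B$ is the augmented covariate matrix of the design, whose first $n$ rows form $\sqrt\phi\,I$. Take $x=(\theta/(2\sqrt\phi),0)$.

(c) Summing $\theta$ within clusters gives a vector of squared norm at most $m|\theta|^2$.

(d) Average the bounds on the moment generating functions.

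(e) For a unit vector $\theta$, the variable $X=\theta'\tilde T$ satisfies $\E\exp\{X^2/(4\sigma_0^2)\}\le2$ under the original design. Given acceptance, this expectation is at most $2/\alpha=2^s$, where $s=1+\log_2(1/\alpha)$. By Jensen's inequality, the conditional expectation of $\exp\{X^2/(4s\sigma_0^2)\}$ is at most $2$. After recentering, $X$ therefore has variance proxy $Cs\sigma_0^2$ \cite[Proposition 2.5.2 and Lemma 2.6.8]{Ver18}.
\end{proof}

\subsection{Theorem \ref{thm:imp}}

\begin{proof}
For a unit vector $x$, let $\Gamma_x=I/(2N)+xx'/2\in\cC$. Write $\tilde r_*=W^{-1}r_*$. The derivative of $\Phi$ at $\Gamma_*$ in the direction $\Gamma_x-\Gamma_*$ is nonpositive. By Lemmas \ref{lem:krig} and \ref{lem:kappa},
\[
\tfrac12\E(\tilde r_*'x)^2\le\E[\tilde r_*'\Gamma_x\tilde r_*]\le\E[\tilde r_*'\Gamma_*\tilde r_*]=\Phi(\Gamma_*)\le\kappa .
\]
Since $r_*'y=\tilde r_*'Wy$, it follows that $\E(r_*'y)^2\le2\kappa|Wy|^2$.
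\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
Apply Lemma \ref{lem:debias} with $G=G_*$ and $\beta=2\kappa$, and use $\sigma\ge1$. For \eqref{eq:lev}, it remains to check the choice of $\omega$ in Section 2. The matrices $J$ and $H_c$ are projections onto orthogonal subspaces. So a column of $M_I$ that belongs to subject $i$ has squared norm $h_i$. The corresponding column of $M_{NI}$ has squared norm $1/n+2p^2(H_c)_{ii}\le2h_i$, where $p$ is $p_A$ or $p_B$.
\end{proof}

\subsection{Corollary \ref{cor:asy}}

\begin{proof}
(a) Since $h_i\le1$ and $\sum_ih_i=K+1$,
\[
\frac1n\sum_ih_i(a_i^2+b_i^2)\le\frac{L(K+1)}n+\frac1n\sum_{i:\,a_i^2+b_i^2>L}(a_i^2+b_i^2).
\]
Let $n\to\infty$ and then $L\to\infty$, and apply \eqref{eq:lev}.

(b) Uniformly in $i$, $h_i=O\{(1+|\z_i|^2)/n\}$. Hence $\sum_ih_i^2=O(1/n)$. By the Cauchy--Schwarz inequality, $\sum_ih_i(a_i^2+b_i^2)=O(1)$.
\end{proof}

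\subsection{Corollary \ref{cor:opt}}

\begin{proof}
Let $\Omega_I=M_I\Omega M_I$, which has rank at most $2(K+1)$. Since $\Omega^2\preceq\sigma^2\Omega$ and $s/(s+\lambda)^2\le1/(4\lambda)$ for $s\ge0$,
\[
|M|_F^2\le\sigma^2\tr\{(\Omega_I+\lambda I)^{-2}\Omega_I\}\le\frac{\sigma^2(K+1)}{2\lambda}=o(n).
\]
Theorem \ref{thm:main} gives $n\E(\Db-\Or)^2\to0$. By the normal equations, $My$ minimizes $(y-\mu)'\Omega(y-\mu)+\lambda|\mu|^2$ over $\mu$ in the range of $M_I$. So by \eqref{eq:oracle},
\[
n\Var(\Or)\le n\Var(\HT-t'\mu/n)+\lambda|\mu|^2/n .
\]
The right side is $O(1)$ and its last term is $o(1)$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:mc}}

\begin{proof}
Fix a unit vector $x$, and let $\Gamma_x=I/(2N)+xx'/2$. Projection onto $\cC$ does not increase the distance to $\Gamma_x$, so
\[
|\Gamma_{l+1}-\Gamma_x|_F^2\le|\Gamma_l-\Gamma_x|_F^2-\frac2L\,g_l'(\Gamma_x-\Gamma_l)g_l+\frac{|g_l|^4}{L^2}.
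\]
Sum over $l$ and use $|\Gamma_1-\Gamma_x|_F^2\le1/4$ to get
\[
\frac1{2L}\sum_{l=1}^L(g_l'x)^2\le\frac18+\frac1L\sum_{l=1}^Lg_l'\Gamma_lg_l+\frac1{2L^2}\sum_{l=1}^L|g_l|^4 .
\]
The matrix $\Gamma_l$ is independent of $T^{(l)}$, and $|g_l|^2\le2N\,g_l'\Gamma_lg_l$. By Lemma \ref{lem:kappa} and $L=N^2$, the right side has expectation at most $1/8+\kappa+2\kappa^2\le4\kappa^2$. The pairs $(\Gamma_l,T^{(l)})$ and $(\Gamma_l,T)$ have the same distribution. Jensen's inequality therefore gives
\[
\E\{\bar r(T)'y\}^2\le8\kappa^2|Wy|^2\qquad\text{for all }y,
\]
and the same holds for $\bar r(T^{(0)})$.

Now $n$ times the difference between the estimator and $\Or$ is
\[
\bar r(T)'y-\bar r(T^{(0)})'y-t'\{\bar r(T^{(0)})\circ y\}.
\]
The first two terms have the same distribution, and $t$ is centered and independent of $\bar r(T^{(0)})$. So the difference has mean zero. The last term has second moment at most $\sigma^2\sum_jy_j^2\,\E\,\bar r_j(T^{(0)})^2\le8\sigma^2\kappa^2|Wy|^2$. Hence the whole expression has second moment at most $8(2+\sigma)^2\kappa^2|Wy|^2$.
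\end{proof}

\subsection{Proposition \ref{prop:mix}}

\begin{proof}
The upper bound is \eqref{eq:lev}. For the lower bound, let a bar with subscript $A$ denote an average over arm $A$. All leverages are equal, so the leverage covariance term in \cite[Theorem 4.2]{CMA21} is zero. The constant multiplying the third-moment term there contains the factor $n-2n_A$, where $n_A$ is the size of arm $A$, and so is also zero. Since $b=0$, the debiased estimator reduces to
\[
\bar a_A-\bar\z_A'(Z'Z/n)^{-1}\big(\overline{a\z}_A-\bar a_A\bar\z_A\big).
\]
Let $\varepsilon=2T-\one$. Under this design, $\varepsilon'\one=\varepsilon'a=0$ and $\bar a_A=0$. Also $Ha=a$. The estimator therefore equals
\[
-\varepsilon'H(a+\varepsilon\circ a)/n=-\varepsilon'H(\varepsilon\circ a)/n .
\]
The matrix $H$ averages within strata. Thus $H\varepsilon$ vanishes outside the completely randomized half, on which $a$ is constant, and the estimator equals $\pm|H\varepsilon|^2/n$. Given the coin, $\varepsilon$ has covariance matrix $\frac{\nu}{\nu-1}(I-\one\one'/\nu)$ on that half, where $\nu=n/2$. Hence $\E|H\varepsilon|^2\ge g-1=(K-1)/2$. Since $ATE=0$, the claim follows.
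\end{proof}

\subsection{Theorem \ref{thm:lower}}

\begin{proof}
Fix the magnitudes $|y_j|$ and give the coordinates independent uniform signs. Given $T$ and $y_S$, the oracle has variance $n^{-2}\sum_{j\notin S}v_j^2y_j^2$. So for every estimator there is a choice of signs with
\begin{equation}\label{eq:bayes}
\E\big(\ate-\Or\big)^2\ge\frac1{n^2}\sum_jy_j^2\,\E[v_j^2(1-R_j)].
\end{equation}

(a) Let the covariates be the centered indicators of the first $K$ subjects. Let $|a_i|=|b_i|=1$ for these subjects and $a_i=b_i=0$ for the rest. Then $M_Iy=y$, so $\Or=ATE$. For the two coordinates $j$ of each of the first $K$ subjects, $v_j=t_j$ and $\E[v_j^2(1-R_j)]=1-\pi_j$. These two numbers sum to one, so the right side of \eqref{eq:bayes} is $K/n^2$.

(b) Let the arms have sizes $n_A$ and $n_B$. Consider coordinate $i$ of arm $A$, and write $h=h_i-1/n$. We have $v_i=(n/n_A)\sum_l(H_c)_{il}T_l$, with $\sum_{l\ne i}(H_c)_{il}=-h$ and $\sum_{l\ne i}(H_c)_{il}^2=h-h^2$. Given $T_i=0$, arm $A$ is a simple random sample of the other $n-1$ subjects. Therefore
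\[
\E\Big[\Big(\sum_l(H_c)_{il}T_l\Big)^2\,\Big|\,T_i=0\Big]
=\frac{n_A(n_B-1)(h-h^2)+n_A(n_A-1)h^2}{(n-1)(n-2)}\ge\frac{n_A\,\eta\,h}{2n}.
\]
Since $\Pr(T_i=0)\ge\eta$, we get $\E[v_i^2(1-R_i)]\ge\eta^2h/2$. Arm $B$ is symmetric. Insert these bounds in \eqref{eq:bayes}.
\end{proof}

\subsection{Theorem \ref{thm:tails}}

\begin{proof}
(a) Index the subjects by the cells $(k,l)$ of an $m\times m$ array. Let $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_m$ be independent uniform signs, and put $T_{kl}=(1+\xi_k\zeta_l)/2$. These assignments are pairwise independent with mean $1/2$. Each $\theta't$ is a polynomial of degree two in independent signs, with variance at most $2|\theta|^2$. Such polynomials $f$ satisfy $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$ \cite[Theorem 9.21]{ODo14}. This gives the moment bound.

Let the covariates and the intercept span the row and column indicators, so that $K=2m-2$. Take $b=0$ and $a_{kl}=\alpha_k+\beta_l$. Then
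\[
\Or=ATE=\frac1m\Big(\sum_k\alpha_k+\sum_l\beta_l\Big).
\]
We use the argument behind the van Trees inequality. Draw the $2m$ parameters independently from the density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, which has Fisher information $10$. Let $\varphi$ be their joint density. We may assume that the estimator has finite Bayes risk.

Condition on $(\xi,\zeta)$ and on any auxiliary randomness, and put $\delta=(\xi,-\zeta)$. A cell is in arm $A$ exactly when $\xi_k=\zeta_l$. So moving $(\alpha,\beta)$ in the direction $\delta$ changes no observed outcome, and $\ate$ is constant along each such line. The derivative of $ATE$ in that direction is $\Delta=(\sum_k\xi_k-\sum_l\zeta_l)/m$. The score $s=\delta'\nabla\log\varphi$ has second moment $20m$. Since $\varphi$ vanishes on the boundary of the cube, integration by parts along each line gives $\E[(\ate-ATE)s]=\Delta$. By the Cauchy--Schwarz inequality, the conditional Bayes risk is at least $\Delta^2/(20m)$.

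Finally, $\E\Delta^2=2/m$. So the Bayes risk is at least $1/(10m^2)=1/(10n)$, and the risk is at least this large at some $(\alpha,\beta)$.

(b) Take $G=I+\diag(t)$. Then $r'y=-t'M_I(t\circ y)$. Since $M_I$ is an orthogonal projection, $|r'y|\le|M_It|\,|M_I\diag(y)t|$. For any matrix $B$, Minkowski's inequality applied to the squared coordinates of $Bt$ gives $\E|Bt|^4\le\sigma^4|B|_F^4$. By the Cauchy--Schwarz inequality,
\[
\E(r'y)^2\le\sigma^4\,|M_I|_F^2\,|M_I\diag(y)|_F^2=2\sigma^4(K+1)\,|Wy|^2 .
\]
The hypothesis also gives $\Omega\preceq\sigma^2I$, so Lemma \ref{lem:debias} applies.
\end{proof}

\end{document}
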